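# In a large random congestible lattice, anarchy has a price only at the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of selfish traffic through a random mixture of fast, congestible roads and slow, incongestible roads show a peak in the price of anarchy at the percolation threshold. They also show that partial ignorance of the road types removes the peak. Here we prove that both effects survive in the limit of large size, for the directed square lattice carrying unit traffic. At every fixed fast-road fraction $p\ne p_c$, the price of anarchy tends to one in probability, as does the price of any incomplete ignorance. At $p=p_c$, the price of anarchy exceeds a constant larger than one with probability tending to one. There, every ignorance level $0<\alpha\le 2/3$ shortens the commute by a fixed fraction, and $\alpha=2/3$ is asymptotically optimal. We also determine the critical commute time up to constants, in terms of the width and resistance of critical clusters. It is smaller than the earlier scaling prediction by a power of the system size.

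## I. Introduction

Drivers who each minimize their own commute time can produce a traffic pattern that is worse on average than the best one. The ratio of the two average commute times is the price of anarchy (POA). In Pigou's example [1], unit traffic divides between a slow road with commute time $1$ and a fast road whose commute time equals its load. Everyone takes the fast road, although an even split is best. The resulting POA of $4/3$ is the largest possible for linear costs [2].

Skinner [3] mixed these two road types randomly into a directed lattice. From simulations he conjectured that, in the infinite system, the POA has an infinitely sharp peak located exactly at the percolation threshold $p_c$ for fast roads. Saray, Pozderac, Josephson, Sripadhanallur Natarajan and Skinner [4] then made drivers uncertain about the road types. They found that ignorance helps most near $p_c$, and argued that one particular level of it restores the optimum.

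The simulated peak is only about $5\%$ high, and there is reason to ask whether it persists. As the lattice grows its traffic becomes light, and in a *fixed* network with polynomial costs the POA tends to one in light traffic [5]. The rigorous work we know on flows through random lattices concerns limits of the minimum cost [6,7]. That overestimating congestion can help is known for general networks [8], but this does not give the size of the benefit here. Does anarchy still have a price in the infinite lattice? Does ignorance still have a benefit?

We prove that the answer to both questions is yes at $p_c$ and no at every other $p$. The proof at $p_c$ has two parts. First, we show that critical directed clusters have a well-defined electrical resistance at every scale, starting from the crossing estimates of Duminil-Copin, Tassion and Teixeira [9]. (For undirected planar percolation, a much stronger statement was proved by other methods in Ref. [10].) Second, we show that a positive density of regions behave as copies of Pigou's example, with both branches in use. We borrow Durrett's analysis of the edge of a cluster [12], the idea that local obstructions shift a critical point [13], and the method of local resampling [14].

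## II. Network model with user ignorance

### A. Model

The sites are pairs $(y,t)$ with $y+t$ even, position $y\in\mathbb Z/2L\mathbb Z$, and level $0\le t\le 2L$. Roads lead from $(y,t)$ to $(y\pm1,t+1)$. Each is independently fast with probability $p$ and slow otherwise. A path is *fast* if all its roads are fast. Its *width* is the range of its positions.

A flow $x$ is a probability measure on paths from level $0$ to level $2L$. Paths of positive mass are its *routes*, and $x_e$ is the load on road $e$. A fast road takes time $x_e$ and a slow road takes time $1$. The average commute time is $C=S+Q$, where
$$S(x)=\sum_{e\text{ slow}}x_e,\qquad Q(x)=\|x\|^2=\sum_{e\text{ fast}}x_e^2 .$$
A subscript, as in $C_B$ or $\|x\|_B$, restricts the sums to a region $B$.

Drivers with ignorance $\alpha\in[0,1)$ give weight $\alpha/2$ to the cost function of the wrong road type [4]. Since $\sum_e x_e=2L$, their equilibrium $x_\alpha$ minimizes
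$$S+\lambda_\alpha Q+\frac{\alpha}{4(1-\alpha)}\sum_{e\text{ slow}}x_e^2,\qquad \lambda_\alpha=\frac{2-\alpha}{4(1-\alpha)}. \tag{1}$$
Note that $\lambda_0=1/2$ and $\lambda_{2/3}=1$. With $C_{\rm opt}=\min C$, the prices of anarchy and ignorance are
$$P_A=C(x_0)/C_{\rm opt},\qquad P_I(\alpha)=C(x_\alpha)/C(x_0).$$

Let $x^\lambda$ minimize $S+\lambda Q$, and call the minimum $E(\lambda)$. Expanding about the minimizer gives, for every flow $z$,
$$S(z)+\lambda Q(z)\ge E(\lambda)+\lambda\|z-x^\lambda\|^2. \tag{2}$$
The routes of $x^\lambda$ are shortest paths when slow roads have weight $1$ and fast roads have weight $2\lambda x^\lambda_e$. In particular, each has at most $2E(\lambda)$ slow roads.

### B. Resistance

The *resistance* of a family of paths is the minimum of $\|\pi\|^2$ over probability measures $\pi$ on its fast members. It is infinite if there are none. We write $R(u,v)$ for the paths from $u$ to $v$. Concatenation gives $R(u,v)\le R(u,z)+R(z,v)$. By Cauchy–Schwarz, if $\pi$ is supported in a region $B$, then under the flow $x$
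$$\text{mean commute time along }\pi\le\|\pi\|\,\|x\|_B. \tag{3}$$

We use $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to constants independent of the scale, and $c,\kappa$ for small positive constants. We ignore rounding to the lattice. The Harris and BK inequalities are as in Ref. [15].

## III. Results

**Theorem 1.** *Let $L\to\infty$ with $p$ and $\alpha$ fixed.*

*(a) If $p\ne p_c$, then $P_A\to1$ and $P_I(\alpha)\to1$ in probability, for every $\alpha\in[0,1)$.*

*(b) If $p=p_c$ and $0<\alpha\le2/3$, there are constants $c,c_\alpha>0$ such that, with probability tending to one,*
$$P_A\ge1+c,\qquad P_I(\alpha)\le1-c_\alpha .$$
*Moreover, $C(x_{2/3})/C_{\rm opt}\to1$ in probability.*

Let $w_n$ be the width of a critical cluster of length $n$, as defined in Ref. [9]. Let $\mathcal R_n$ be the resistance, at $p_c$, of the paths from $[0,w_n]\times\{0\}$ to level $n$.

**Theorem 2.** *Let $p=p_c$.*

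*(a) There is a nondecreasing sequence $r_n$ such that $\log(\mathcal R_n/r_n)$ is tight, conditionally on $\mathcal R_n<\infty$. Uniformly in $n,K\ge1$,*
$$K^\kappa\lesssim r_{Kn}/r_n\lesssim K^{1-\kappa},\qquad w_nr_n\gtrsim n^{1+\kappa}. \tag{4}$$

*(b) Choose $n_L$ so that $w_{n_L}r_{n_L}\asymp L$. With probability tending to one, $C_{\rm opt}\asymp C(x_0)\asymp L/n_L$.*

The scaling argument of Refs. [3,4] treats a cluster as a single chain of roads, which amounts to taking $r_n\asymp n$. Equation (4) gives $r_n\lesssim n^{1-\kappa}$, so the true commute time is smaller by a power of $L$. In particular, suppose that $w_n=n^{\nu_\perp/\nu_\parallel+o(1)}$, as that argument assumes. Then the exponent $m$ in $C\sim L^m$ is strictly below the predicted value $\nu_\perp/(\nu_\perp+\nu_\parallel)\approx0.388$. This agrees with the independent fit $m\approx0.31$ in Ref. [3], and with the appearance of a separate resistance exponent in the field theory of directed percolation [11].

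## IV. Properties of critical clusters

Until Sec. VIII we take $p=p_c$. The following lemmas and Theorem 2(a) concern the planar lattice and are proved in the appendices.

**Lemma 1.** *The sequence $w_n$ can be taken nondecreasing, and the following hold.*

*(a) $K^\kappa\lesssim w_{Kn}/w_n\lesssim K^{1-\kappa}$.*

*(b) Fix $\eta>0$ and a continuous function $\varphi$ on a compact interval. For large $n$, a fast path traverses the tube $|y-w_n\varphi(t/n)|\le\eta w_n$ with probability $\gtrsim1$. The least number of slow roads needed to traverse it has a uniform exponential tail.*

*(c) Fix $A$. With probability $\gtrsim1$, no fast path in a box of width $Aw_n$ and length $An$ has width $\ge w_n/A$ or length $\ge n/A$.*

*(d) Among paths within levels $[0,n]$ that meet $[0,w_n]$ and have width $\ge jw_n$, let $s_j$ be the least number of slow roads. Then $\mathbb E e^{-s_j}\lesssim e^{-cj}$.*

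*(e) For $\tau\le n$, a fast path joins $[0,w_\tau]\times\{0\}$ to level $n$ with probability $\lesssim(\tau/n)^\kappa$.*

A *spreading* of a fast path is a probability measure on fast paths with the same ends.

**Lemma 2.** *The maximum of $R(u,v)/r_n$, over fast paths $u\to v$ within levels $[0,n]$ that start in $[0,w_n]$, has a uniform exponential tail.*

*Fix a box as in Lemma 1(c), and put $\tau=\delta n$ and $\Lambda=\log(1/\delta)$. With probability $1-O_A(\delta)$, every fast path of length $t$ in the box has width $O((t/\tau+\Lambda)w_\tau)$. On the same event it has a spreading $\pi$ within distance $O(\Lambda w_\tau)$ of it, with*
$$\|\pi\|^2\lesssim(t/\tau+\Lambda)\,r_\tau .$$

Divide the lattice into *$n$-cells* of width $w_n$ and length $n$. A cell is *resistive* if the paths of length $n$ starting on its bottom side have resistance at least $c_0r_n$. A path makes a *resistive crossing* when it leaves the bottom of such a cell and uses only fast roads for the next $n$ steps. If a measure $\pi$ gives mass $J_i$ to resistive crossings from cell $i$, then, since loads are nonnegative,
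$$\|\pi\|^2\ge c_0r_n\sum_iJ_i^2. \tag{5}$$

**Lemma 3.** *For a suitable $c_0>0$, every scale is within a bounded factor of an* admissible *scale $n$, meaning one with the following property. With probability $1-O(e^{-cK})$, every path of length $Kn$ from the bottom of a given cell, having $s$ slow roads, makes at least $cK-s$ resistive crossings and has width $O((K+s)w_n)$.*

## V. The commute time at the threshold

Take $n\asymp n_L$, and put $\mu=w_n/L\asymp1/r_n$ and $K=2L/n$. Thus $\mu$ is of the order of the traffic per cell. By Eq. (4), $K\ge L^c$, so events at scale $n$ do not see the periodic boundary.

**Upper bound.** Divide the cylinder into lanes of width $w_n$. In each lane, join paths through overlapping zigzag tubes. By Lemma 1(b), this gives a path whose number of slow roads in each slab of $n$ levels has an exponential tail. Replace its fast stretches in each slab by their optimal spreadings.

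If $\pi_j$ is the result for lane $j$ in one slab, Lemmas 1(d) and 2 give $\mathbb E\langle\pi_j,\pi_{j'}\rangle\lesssim r_ne^{-c|j-j'|}$. Sending equal traffic down each lane therefore gives
$$\mathbb E E(1)\lesssim K+\mu r_nK\asymp K .$$

Let $\lambda\in[1/2,1]$. Making a slow road fast cannot increase $E(\lambda)$, and making a fast road $e$ slow increases it by at most $x^\lambda_e$. The Efron–Stein inequality gives
$$\operatorname{Var}E(\lambda)\le\mathbb E Q(x^\lambda)\lesssim K. \tag{6}$$
Hence $E(\lambda)\lesssim L/n_L$ with probability tending to one.

**Lower bound.** Every route of $x^\lambda$ now has $O(L/n_L)$ slow roads. Fix an admissible $n\asymp n_L$ with $n/n_L$ small enough. By Lemma 3, with probability tending to one, every route makes $\gtrsim K$ resistive crossings. Thus
$$\sum_iJ_i\gtrsim K,\qquad \sum_iJ_i^2\lesssim\mu Q(x^\lambda)\lesssim\mu K .$$
There are $\asymp K/\mu$ cells, so Cauchy–Schwarz gives $Q(x^\lambda)\gtrsim K$. This proves Theorem 2(b).

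We need two further consequences. First, a fraction $\gtrsim1$ of all cells are *active*, meaning that $J_i\ge c\mu$. Second, by the width bound in Lemma 3, the routes through any one road $e$ visit only $O(K^2)$ cells. Applying Eq. (5) to these routes gives $K\gtrsim r_n(x^\lambda_e)^2$, so
$$\max_e x_e^\lambda\lesssim\sqrt{w_n/n}\to0. \tag{7}$$

## VI. Why is the equilibrium inefficient at the threshold?

Write $x=x_0$, and define
$$G(\lambda)=S(x)+\lambda Q(x)-E(\lambda).$$
In particular, $G(1)=C(x)-C_{\rm opt}$.

**Proposition 4.** *For fixed $\lambda\in(1/2,1]$, we have $\mathbb E G(\lambda)\gtrsim L/n$.*

In this section positions are measured in units of $w_n$ and levels in units of $n$. Tile the network, away from its two ends, by boxes of width $W$ and length $N$. Choose a tile uniformly at random, and shift it to levels $[0,N]$.

We show that with probability $\gtrsim1$, rerouting traffic inside this tile lowers $S+\lambda Q$ by $\gtrsim\mu$. Improvements in different tiles add, and there are $\asymp K/\mu$ tiles, so this proves the proposition.

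Constants are chosen in the order $k$; $N$; $D,K_0$; $W$; $K_1,K_2$; $\delta$. The limit $L\to\infty$ is taken with all of them fixed. Here $o(1)$ refers to $\delta\to0$.

### A. Choosing a location

Decompose $x$ into noncrossing routes, which is possible by planarity. Call a box *$A$-smooth* if each fast path in it has a spreading within distance $1/2$ with $\|\pi\|^2\le A/\mu$. By Lemma 2, a fixed box is $A$-smooth with probability tending to one as $A\to\infty$.

An active cell of the tile, at position $j$, is *good* if three conditions hold.

1. Its resistive crossings stay within distance $D$ of $j$. So does at least one route, over all the levels $[-2,N+2]$.
2. There is a *guide* path on levels $[-1,1]$, with at most $K_0$ slow roads. It starts left of $j-D$ and lies in $[j+2D+5,j+2D+7]$ over levels $[0,1]$. The same holds for the three mirror images of this condition in $y=j$ and $t=N/2$.
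3. The box $[j-3D,j+3D]\times[-1,N+1]$ contains the guides with margin $1$ and is $K_0$-smooth. Its cost, and the mass of routes meeting it, are at most $K_0\mu$.

We can choose $D$ and $K_0$, depending only on $N$, so that a positive proportion of cells are good. This proportion does not depend on $N$.

Indeed, routes with more than $A$ slow roads over these levels have expected mass $O(N/A)$. They can therefore fill only a fraction $O(N/A)$ of the cells to the active level. The other routes have bounded width with high probability, by Lemma 1(d). This gives condition 1, and Lemma 1(b) gives condition 2. For the mass in condition 3, Lemma 1(d) shows that, with high probability, a route meeting the box is either nearby at level $-1$ or uses a nearby slow road. Both masses have expectation $O(\mu)$.

With probability $\gtrsim1$, the tile therefore contains $\gtrsim NW$ good cells. Let $j_-$ and $j_+$ be their extreme positions, and set $a=j_-+2D$ and $b=j_+-2D$. Define
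$$B=[a,b]\times[0,N],\qquad B_0=[a+1,b-1]\times[0,N].$$
Since routes do not cross, every route meeting $B$ stays in $[a-3D,b+3D]$ over levels $[-2,N+2]$. Let $J$ be the mass of these routes. For large $W$, Eq. (5) and Markov's inequality give, with probability $\gtrsim1$,
$$C_{B_0}(x)\gtrsim NW\mu,\qquad J\lesssim W\mu,\qquad C_{\text{first and last rows of }B}(x)\lesssim W\mu. \tag{8}$$
The constants in Eq. (8) do not depend on $N$ or $W$. There are boundedly many pairs $(a,b)$, so we fix one that occurs with probability $\gtrsim1$. We shift it so that $a+b=0$.

### B. Planting Pigou's example

We modify the road configuration $\omega$ inside $B$ in two steps. Each step multiplies the density of its law by a bounded factor. It therefore suffices to find an improvement in the final configuration $\omega'$.

By the Harris inequality and Strassen's theorem, conditioning on an increasing event can be realized by only making roads fast. Conditioning on a decreasing event can be realized by only making roads slow. In both cases, only roads on which the event depends are changed.

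**Step 1: two branches.** Let $Z=[5,15]\times[6,7]$. By Lemma 1(b,c), there is an absolute constant $k$ for which the following has probability $\gtrsim1$. No fast path crosses $Z$ from bottom to top, and, given the roads of $Z$, the tube $[9,11]\times[5,8]$ can be traversed using at most $k$ slow roads with probability at least $1/2$. Resample $Z$ conditionally on this event.

Next, condition the roads outside $Z$ on the existence of two paths.

- A fast path $f$ stays within distance $1/2$ of a fixed piecewise linear curve. The curve is at $a+3.5$ at levels $0$ and $N$, at $b-3.5$ at levels $1$ and $N-1$, and at $0$ over $[2,N-2]$.
- A path $g$ in $[-4,14]\times[2,N-2]$ has at most $k$ slow roads. It starts and ends left of $-2$, and it lies in $[6,14]$ over $[3,N-3]$.

This event is increasing, and it has probability $\gtrsim1$ by Lemma 1(b) and the Harris inequality. Call the result $\omega_1$, and take $f$ and $g$ to be the first such paths in a fixed order.

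The law of $\omega_1$ has bounded density, independently of $\delta$. We may therefore assume that $B$ is $A$-smooth in $\omega_1$ for some $A$ independent of $\delta$. We may also assume that Lemmas 2 and 3 hold throughout $B$ in $\omega_1$, at an admissible scale $\tau=\delta n$.

**Step 2: walls.** Put $h=\sqrt\delta$. The four *chambers* occupy positions $[a+2,b-2]$ and levels
$$[0,1],\quad[1+2h,3],\quad[N-3,N-1-2h],\quad[N-1,N].$$
The *wall* is what remains of $B$ after removing the chambers and all $\tau$-cells within $\Lambda^2w_\tau$ lattice spacings of $f\cup g$.

Condition on the decreasing event that no fast path in the wall has lattice length $\ge\delta\tau$ or lattice width $\ge\delta w_\tau$. There are boundedly many possible walls, and Lemma 1(c) applies to each. The result $\omega'$ thus has bounded density.

By construction, $\omega'=\omega$ outside $B$. In $B\setminus B_0$ roads have only become slow, and in the first and last chambers they have only become fast.

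Consider a path that meets $B_0$ and has a bounded number of slow roads in $B$, with the bound independent of $\delta$. Its excursions in the wall have lattice length below $\tau$ and width below $w_\tau$. It therefore stays in $B$ over all the levels $[0,N]$. At levels containing no chamber, it stays within $2\Lambda^2w_\tau$ lattice spacings of $f$ or $g$.

Over levels $[3,4]$, such paths each make $\gtrsim1/\delta$ resistive crossings, among a total of $O(\Lambda^2/\delta)$ cells. By Eqs. (5) and (4), any measure $\pi$ of mass $j$ on such paths has
$$\|\pi\|^2\gtrsim\rho j^2/\mu,\qquad \rho:=\frac{r_\tau}{\delta\Lambda^2r_n}\gtrsim\frac{\delta^{-\kappa}}{\Lambda^2}\to\infty. \tag{9}$$

We may also assume the following *contact property*: such a path cannot stay that close to $f$ for $h$ units of level without meeting $f$. Otherwise $\omega_1$ would contain a fast stretch of lattice length $\delta^{2/3}n$, close to $f$ but disjoint from it. Under the product law, given $f$, the other roads are stochastically slower than independent ones. Each slab of lattice length $\delta^{5/6}n$ blocks the stretch with probability $\gtrsim1$, by Lemma 1(a,c). The probability of any such stretch is therefore $o(1)$.

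### C. Comparing the two equilibria

Let $x'$ be the equilibrium in $\omega'$, and let $C'$ be the cost function there. Write $T$ and $T'$ for commute times along paths in the two equilibria. For a path $\gamma$ across the whole network, define
$$U(\gamma)=C(x)-T(\gamma\setminus B),\qquad U'(\gamma)=C'(x')-T'(\gamma\setminus B).$$
The equilibrium condition says that $U(\gamma)\le T(\gamma\cap B)$, with equality on routes of $x$. The same holds with primes. Put $\Delta=\|x-x'\|_{B^c}$. Summing over the roads outside $B$ gives the identity
$$\int U'\,dx+\int U\,dx'=C_B(x)+C'_B(x')+\Delta^2. \tag{10}$$

**Bounding $U$.** Call positions below $a-4D$ far left, and positions above $b+4D$ far right. Choose a path $\zeta_1$ that is far left at level $-2$, far right at $-1$, far left over $[0,N]$, far right at $N+1$, and far left at $N+2$. Choose $\zeta_2$ with left and right exchanged. They meet at a site $o$ in levels $[-1,0]$ and at a site $o'$ in levels $[N,N+1]$. Between these sites they enclose $B$.

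With high probability, they can be chosen with boundedly many slow roads, in a box with bounded smoothness constant and cost $O(\mu)$. By Eq. (3), travel from any site of $\zeta_i$ to a later one takes time at most $H$ under $T$ and at most $H'$ under $T'$, where
$$H\lesssim1,\qquad H'\lesssim1+\Delta/\sqrt\mu .$$
These constants do not depend on $\delta$.

Let $\gamma$ be any path meeting $B$, and let $\gamma_0$ be a route of $x$ meeting $B$. The path $\gamma$ meets the enclosure before and after its visits to $B$. The route $\gamma_0$ meets $\zeta_1$ before $o$ and after $o'$. We can therefore switch from $\gamma$ to $\gamma_0$ through $o'$, and from $\gamma_0$ to $\gamma$ through $o$. Neither new path can beat the equilibrium commute time. Adding the two inequalities gives
$$U(\gamma)+U(\gamma_0)\le4H,\qquad U'(\gamma)+U'(\gamma_0)\le4H'. \tag{11}$$
Since $U(\gamma_0)\ge0$, we obtain $U\le K_1$ for all paths.

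**Bounding $U'$.** Write $x'=x'_1+x'_2$, where $x'_1$ consists of the routes meeting $B_0$ and has mass $J'$. In $B\setminus B_0$ roads have only become slow, so a road-by-road comparison gives
$$\int U\,dx'_2\le C'_B(x'_2)+C_{B\setminus B_0}(x).$$
We also have $C'_B(x'_1)\ge K_1J'-\mu$ for small $\delta$. Indeed, routes with more than $K_1$ slow roads in $B$ pay at least $K_1$ each, and Eq. (9) applies to the rest. Equation (10) now yields
$$\int U'\,dx\ge C_{B_0}(x)-\mu+\Delta^2. \tag{12}$$

Taking $\gamma=\gamma_0$ in Eq. (11) bounds the left side by $2H'J$. Hence $\Delta^2\lesssim\mu$ and $H'\lesssim1$. The right side of Eq. (12) is positive, so some $\gamma_0$ has $U'(\gamma_0)>0$. Equation (11) then gives $U'\le K_2$ for all paths, with $K_2$ independent of $\delta$.

Every route of $x'$ thus spends time at most $K_2$ in $B$. Equation (9) gives $\rho J'^2/\mu\lesssim K_2J'$, and so
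$$\|x'\|_{B_0}^2\le K_2J'\lesssim\mu/\rho .$$
By Eq. (3) and smoothness, any fast stretch of $f$ or $g$ inside a chamber can be spanned in time $o(1)$. By Lemma 2, any stretch of $f$ of length at most $2h$ can be spanned in time $O(\Lambda\sqrt h)=o(1)$.

**The commute time across the branches is large.** Let $q$ and $q'$ be the sites of $f$ at levels $1+h$ and $N-1-h$. Let $V$ be the shortest $T'$-time from $q$ to $q'$.

Modify a route $\gamma$ of $x$ meeting $B$ as follows. Follow it until it meets one of the two bottom guides, if it ever does, and then follow that guide. The resulting path lies in $[a+5,b-5]$ over levels $[0,1]$, so it meets $f$. Continue from there to $q$ and on to $q'$, and rejoin $\gamma$ symmetrically.

The pieces of $\gamma$ in the end chambers contribute $O(W\mu)$ to $\int U'dx$, by Eq. (8) and the bound on $\|x'\|_{B_0}$. The guides are used by mass at most $2K_0\mu$. By Eq. (3), they contribute at most
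$$O_N(\mu+\sqrt\mu\,\Delta)\le O_N(\mu)+\Delta^2 .$$
Equations (8) and (12) give
$$(V+1)J+O(W\mu)+O_N(\mu)\gtrsim NW\mu .$$
Choosing $N$ and then $W$ large, we obtain $V\ge k+2$.

### D. Improving the equilibrium

Over levels $[3,N-3]$, each route of $x'_1$ follows either $f$ or $g$. Let $J_f$ and $J_g$ be the two masses. The values of $\|x'\|^2$ on the two branches are at most $K_2J_f$ and $K_2J_g$. Spreading $f$ and $g$ and using Eq. (3), we find
$$V\le o(1)+O_\delta\big(\sqrt{J_f/\mu}\big),\qquad V\le k+o(1)+O_\delta\big(\sqrt{J_g/\mu}\big).$$
Both branches therefore carry mass at least $c_\delta\mu$.

By the contact property, every route of $x'_1$ meets $f$ within $h$ levels before and within $h$ levels after each of $q$ and $q'$. Routes are shortest paths, so the time between these contacts is $V+o(1)$.

A route following $g$ crosses $Z$, and so uses a slow road. A route following $f$ uses no slow road between these contacts, because its successive meetings with $f$ are joined by paths taking time $o(1)$.

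Now move mass $\epsilon\mu$ from the $f$-routes to the $g$-routes, proportionally within each group. Make the connections near $q$ and $q'$ along spreadings of $f$. This is feasible for $\epsilon\le c_\delta$. It changes the loads by $\epsilon z$, where $z$ is supported in $B$ and
$$S(z)\ge\mu,\qquad S(z)+\langle x',z\rangle\le o(1)\mu,\qquad\|z\|^2=O_\delta(\mu).$$
The change in $S+\lambda Q$ is
$$\epsilon\big[S(z)+2\lambda\langle x',z\rangle\big]+\lambda\epsilon^2\|z\|^2\le-\epsilon\,[2\lambda-1-o(1)]\,\mu+O_\delta(\epsilon^2\mu).$$
Fixing first $\delta$ and then $\epsilon$ small proves Proposition 4. ∎

## VII. The benefit of ignorance at the threshold

We first turn Proposition 4 into a statement about typical networks. Equation (2) at $\lambda=1/2$ implies $0\le G(1/2+\epsilon)\le2\epsilon^2Q(x_0)$. Therefore
$$\tilde G=G(\lambda)-\frac{\lambda-1/2}{\epsilon}\,G(1/2+\epsilon)$$
lies between $G(\lambda)-\epsilon Q(x_0)$ and $G(\lambda)$. For small fixed $\epsilon$, its mean is $\gtrsim K$.

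The terms in $Q(x_0)$ cancel, so $\tilde G$ is a linear combination of three values of $E$. By Eq. (6), its variance is $O(K)$. Hence $G(\lambda)\gtrsim K$ with probability tending to one. The case $\lambda=1$ gives $P_A\ge1+c$.

Now let $0<\alpha\le2/3$ and $\lambda=\lambda_\alpha\in(1/2,1]$. As anticipated in Ref. [4], the last term in Eq. (1) is negligible: by Eq. (7), it is $o(K)$ at $x^\lambda$. Thus
$$S(x_\alpha)+\lambda Q(x_\alpha)\le E(\lambda)+o(K).$$
Equation (2) gives $Q(x_\alpha)=Q(x^\lambda)+o(K)$. Also $Q(x^\lambda)\le Q(x_0)$, because $\lambda>1/2$. It follows that
$$C(x_\alpha)\le E(\lambda)+(1-\lambda)Q(x_0)+o(K)=C(x_0)-G(\lambda)+o(K).$$
This gives $P_I(\alpha)\le1-c_\alpha$. At $\alpha=2/3$ the right side is $C_{\rm opt}+o(K)$, which completes Theorem 1(b). ∎

## VIII. Away from the threshold

### A. The case $p>p_c$

In this regime, a box of width $L$ and length $2L$ has a fast crossing with probability $1-e^{-cL}$, by the block construction of Ref. [12]. Apply this at a slightly smaller $p$. The sprinkling inequality [15, Theorem 2.45] and Menger's theorem then give $\gtrsim L$ edge-disjoint fast crossings, with probability tending to one. So the minimum of Eq. (1) is $O(1)$.

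Consider nonnegative conserved flows $X$ on the fast roads of the plane, jointly stationary with the roads and with mean load $1$ per road. Let $\sigma$ be the infimum of their mean square load.

Take any flows $x$ with $C(x)=O(1)$ on events of probability tending to one. View $2Lx$ from a uniformly random site. Its slow part has mean tending to zero, and its fast part is bounded in mean square. Every subsequential limit is therefore one of the flows $X$. By Fatou's lemma, $\sigma<\infty$ and $\liminf\mathbb EQ(x)\ge\sigma$ on these events.

Conversely, take a nearly optimal $X$. Replace it by its conditional expectation given the roads, and average it with its mirror image. This does not increase its mean square, and it makes $X$ ergodic with no mean sideways current.

The stream function of $X$ is monotone in both lattice directions. By the ergodic theorem, it equals $y+o(L)$ uniformly on a box of size $L$. Its level lines thus have width $o(L)$. Discarding those near the two sides and normalizing gives a flow on our network with $S=0$ and $Q\le\sigma+o(1)$, with probability tending to one.

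Using this flow in Eq. (1) gives $Q(x_\alpha)+S(x_\alpha)/\lambda_\alpha\le\sigma+o(1)$. Together with the lower bound in expectation, this forces $S(x_\alpha)\to0$ and $Q(x_\alpha)\to\sigma$ in probability. The same argument applies to the optimum. Since $\sigma\ge1$, both prices tend to one.

### B. The case $p<p_c$

Let $s(y,t)$ be the least number of slow roads on a path from the origin to $(y,t)$. By subadditivity, $\mathbb Es(0,t)/t$ converges to its infimum $\chi$ along even $t$.

The expected number of sites reached by fast paths of length $t$ decays exponentially [12]. Summing over the locations of the slow roads, a path of length $t$ from the origin with $j$ slow roads exists with probability at most $\binom tj A^{j+1}e^{-c(t-j)}$, for some constant $A$. Hence $\chi>0$.

By reflection, $\mathbb Es(y,t)\ge\frac12\mathbb Es(0,2t)\ge\chi t$ for every $y$. Changing the roads of one level changes $s$ by at most one. Azuma's inequality, applied to stretches of length $L/2$, shows that with probability tending to one every flow has $S\ge(\chi-o(1))2L$.

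Now fix $t$ with $\mathbb Es(0,t)\le(\chi+\epsilon)t$. Concatenate optimal paths of length $t$ along disjoint lanes of width $O(t)$. This gives a flow with $S\le(\chi+2\epsilon)2L$ and $\sum_ex_e^2=O(t)$. Comparison in Eq. (1) shows that $C(x_\alpha)/2L$ and $C_{\rm opt}/2L$ both tend to $\chi$. This completes Theorem 1(a). ∎

## IX. Summary and Discussion

Below the threshold the commute is dominated by slow roads, and above it by congestion. In either regime, selfish drivers and a planner minimize the same quantity to leading order. At the threshold the two contributions are comparable, and we have shown that the resulting conflict wastes a fixed fraction of the commute time. Ignorance at level $2/3$ recovers asymptotically all of this loss.

We have not shown that $P_A$ converges at $p_c$, and our lower bound on it is not quantitative. Heuristically, $E(\lambda)\propto\lambda^{1-m}$ would give $P_A\to(2-m)2^{m-1}$, which is about $1.05$ for $m\approx0.31$. Our theorems concern fixed $p$, so they do not describe the scaling window around $p_c$. They also leave open the sign of the vanishing effect of ignorance away from $p_c$, including the value $6/7$ predicted in Ref. [4] for the limit of useful ignorance.

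## Appendix A: Crossing estimates

We use the following results of Ref. [9] (Theorem 1.3, Remark 2.5, Proposition 4.1 and Eq. (4.1)).

- A $w_n\times3n$ box has a fast lengthwise crossing, and a $3w_n\times n$ box has a fast sideways crossing, each with probability at least $c$.
- For every $A$, the corresponding probabilities for boxes $Aw_n\times n$ and $w_n\times An$ are at most $1-c_A$.
- The rightmost position $X_n$ reached at level $n$ from the negative half-line has $\mathbb EX_n^+\asymp w_n$ and $\mathbb P(X_n\ge w_n)\ge c$.

*Proof of Lemma 1.* Disjoint strips of width $w_n$ independently block sideways fast crossings with probability at least $c$. This gives (d). It also gives $w_n\lesssim w_{n'}$ for $n\le n'$, so we may replace $w_n$ by its running maximum.

If $w_{Kn}\le Aw_n$, then $c\le(1-c_A)^K$. Thus $w_{Kn}\ge2w_n$ for some fixed $K$, which gives the lower bound in (a).

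For the upper bound, $X_{2n}$ is stochastically dominated by a sum of two independent copies of $X_n$. Blocking three crossings shows that $\mathbb P(X_n\le-w_n)\ge c$. Cancellation between the two copies then gives $\mathbb EX_{2n}^+\le(2-c)\mathbb EX_n^+$.

By (a), cells at a small fixed fraction of scale $n$ are arbitrarily narrow and permit arbitrarily large slopes, in units of $w_n$ and $n$. Joining boundedly many of their crossings gives the first part of (b), and forbidding boundedly many gives (c). Both steps use the Harris inequality.

If traversing a tube requires $j$ slow roads, the level sets of this slow-road distance give $j$ disjoint blocking sets. The BK inequality gives the exponential tail in (b).

Finally, two blocked side strips and one blocked top strip stop all fast paths from a smaller interval. These events are independent on well-separated scales, which gives (e). ∎

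## Appendix B: Resistance of critical clusters

### 1. Definition of $r_n$ and proof of Lemma 2

Put $\eta=(8M+20)^{-2}$. Consider fast paths within levels $[0,n]$ that start at a position in $[0,w_n]$. By Lemma 1(d), we can fix $M$ so that one of them has width above $Mw_n$ with probability at most $\eta/2$. Let $r_n$ be the least positive integer such that one of them has end-to-end resistance above $r_n-1$ with probability at most $\eta/2$. This sequence is nondecreasing.

Cut a fast path at every multiple of $n$, and whenever the current piece first exceeds one of these two limits. Call pieces of the second kind *heavy*. Every piece has width at most $Mw_n+1$ and resistance at most $r_n$.

Suppose a path starts in a given cell, ends within $K$ slabs, and has $j\ge K$ heavy pieces. Record the type and starting column of each piece up to the $j$th heavy one. There are at most $(4M+10)^{2j}$ records. The heavy pieces occupy successive level intervals, and each is determined by the roads in its own interval. By the strong Markov property, a given record has probability at most $\eta^j$.

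The total probability is thus at most $4^{-j}$. This proves the exponential tail, and also $r_{Kn}\lesssim Kr_n$.

At scale $\tau$, a union bound shows that every fast path of length $t$ starting in the box has $O(t/\tau+\Lambda)$ pieces. Spreading each piece optimally proves the rest of Lemma 2. ∎

### 2. Clusters have few distinct edges

Let $\xi_t$ be the set of sites at level $t$ reached from level $0$. Let $\mathcal E_t$ be the set of rightmost sites reached from the various left half-lines, and let $d_t$ be its density.

By planarity, the descendants of a half-line have the form $\xi_t\cap(-\infty,b]$ with $b\in\mathcal E_t$. The descendants of a single site, if there are any, have the form $\xi_t\cap[l,b]$. Here $b\in\mathcal E_t$, and $l$ belongs to the analogous set of left edges.

Consecutive points $b<b'$ of $\mathcal E_t$ merge by level $2t$ unless $(b,b']$ has descendants there. Gaps longer than $\theta w_t$ have density at most $1/(\theta w_t)$. So Lemma 1(e) gives
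$$d_{2t}\le O(\theta^\kappa)\,d_t+1/(\theta w_t).$$
Since $d_t$ is nonincreasing, taking $\theta$ small yields $d_t\lesssim1/w_t$.

### 3. Finding a resistor

Fix a small $\epsilon$, and put $\tau=\epsilon n$. Say that $n$ is a *growth scale* if $r_\tau\le\epsilon^{\kappa/2}r_n$, with $\kappa$ from Lemma 1(a). Let $n$ be a large growth scale.

By the definition of $r_n$, with probability at least $\eta/2$ there is a fast path $\sigma:u\to v$ as in Step 1 with $R(u,v)>r_n-2$. By Lemmas 1(d) and 2, we may also assume that all descendants of $u$ up to level $n$ stay within distance $O(w_n)$. We may further assume that all fast paths in that region of length at most $10\tau$ have resistance at most $r_n/1000$.

By the pigeonhole principle, there are fixed levels $t_1,t_2$ with $t_2-t_1\ge4\tau$ such that, with probability $\gtrsim1$, $\sigma$ starts in $[t_1-3\tau,t_1-2\tau]$ and ends in $[t_2+2\tau,t_2+3\tau]$. Call the levels $[t_1-\tau,t_2+\tau]$ the *zone*.

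Start the process of Step 2 at level $t_1-\tau$. Its nearby left and right edges at level $t_1$ have bounded expected number, and they are independent of later roads. By Lemma 1(e), for small $\theta$ we may assume that no site within $\theta w_n$ of them reaches level $t_2$. We make the symmetric assumption at $t_2$.

By pigeonhole again, fix intervals $I_1,I_2$ of width $\theta w_n$ containing $\sigma(t_1),\sigma(t_2)$. Let $\Gamma$ be the family of paths across the zone that pass through both intervals.

The interval $I_1$ lies between the two edges of the descendants of $\sigma(t_1-\tau)$. Every fast $\gamma\in\Gamma$ therefore satisfies $u\to\gamma(t_1)$, and likewise $\gamma(t_2)\to v$.

Let $\hat R(\gamma)$ be the resistance of all paths from the sites $\gamma[t_1,t_1+\tau]$ to the sites $\gamma[t_2-\tau,t_2]$. Connecting these paths to $u$ and $v$ gives
$$\sqrt{R(u,v)}\le\sqrt{\hat R(\gamma)}+2\sqrt{r_n/1000}.$$
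We conclude that two events hold together with probability $\gtrsim1$.

- $\mathcal A$: every fast $\gamma\in\Gamma$ has $\hat R(\gamma)\ge r_n/2$. This event depends only on the zone.
- $\mathcal A'$: a fast path within $|y|\lesssim w_n$ spans $[t_1-2\tau,t_2+2\tau]$, and its part in the zone belongs to $\Gamma$. This event is increasing.

### 4. Resistors cannot be avoided

**Claim.** For every $\theta>0$ there are $K$ and $c$ such that, for every large growth scale $n$ and $N=3Kn$, we have $\mathbb P(\mathcal R_N<cr_N)\le\theta$.

Write $w=w_n$, and use slabs of $3n$ levels. A *window* is a box of half-width $D'w$ that spans a slab and is centered at a multiple of $w$. The constant $D'$ is fixed below. A fast path is *free* if it traverses no window whose bottom-to-top resistance is at least $r_n/2$.

Suppose first that a free path joins $[0,w_N]$ to level $N$ with probability below $\theta/2$. Then, with probability at least $1-\theta$, all fast paths from $[0,w_N]$ to level $N$ traverse one of boundedly many such windows. Any probability measure on them puts mass $\gtrsim1$ through one window, and the Claim follows.

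Suppose instead that this probability is at least $\theta/2$. Let $b_i$ be the rightmost position at level $N$ of fast paths from $(-\infty,0]$ that are free in the first $i$ slabs. Independent trials in distant boxes give
$$\mathbb Eb_K\ge-O_\theta(w_N),\qquad\text{while}\qquad\mathbb Eb_0\lesssim w_N .$$
We will show that $\sum_i\mathbb E(b_{i-1}-b_i)\gtrsim Kw$. For large $K$, this contradicts Lemma 1(a).

Let $A_i$ be the set reached by free paths at the start of slab $i$, and let $a_i$ be its maximum. Let $A'_i(b)$ be the set of sites at the end of slab $i$ joined by fast paths to $[b,\infty)$ at level $N$. Then $b_{i-1}-b_i$ is twice the number of $b$ for which slab $i$ joins $A_i$ to $A'_i(b)$ by a fast path, but not by a free one.

Call $A_i$ *viable* if, with conditional probability at least $1/2$, a fast path from it crosses the slab within distance $D_1w$ of $a_i$. Define viability of $A_i'(b)$ in the same way, with levels reversed.

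The increments of $a_i$ have positive parts of mean $O(w)$. For large $K$ their sum has mean at least $-Kw$. Their negative parts therefore have mean $O(w)$, on average over $i$. By Markov's inequality and Lemma 1(d), there is an absolute $D_1$ for which $A_i$ is viable with average probability at least $3/4$. The same holds for $A'_i(b)$.

The sets $A_i$ and $A'_i(b)$ are independent, and the law of the latter shifts with $b$. So the expected number of pairs $(i,b)$ with both sets viable and $|\min A'_i(b)-a_i|\le w$ is $\gtrsim Kw$. It remains to show that each such pair is joined, but not freely, with probability $\gtrsim1$.

Place the construction of Step 3 in the middle third of the slab, centered at $a_i$. Condition on a zone that satisfies $\mathcal A$ and gives $\mathcal A'$ conditional probability $\gtrsim1$. Outside the zone, impose $\mathcal A'$, fast paths from the two sets across the outer thirds, and zigzag tube paths connecting all of these. By the Harris inequality, with probability $\gtrsim1$ there is then a fast path from $A_i$ to $A'_i(b)$, within some distance $D_2w$ of $a_i$, whose part in the zone belongs to $\Gamma$. Let $\gamma$ be the first such path.

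For a fixed $\gamma$ with fast roads, the event that it is first and has $\hat R(\gamma)\ge r_n/2$ is decreasing in the other roads. By the Harris inequality and Lemma 1(c), we can add one more requirement at a bounded cost in probability. Within distance $(D_2+6)w$ of $a_i$, no fast path edge-disjoint from $\gamma$ has length $\ge\tau$ or width $\ge w$.

Take $D'=D_2+5$. Every fast path from $A_i$ to $A'_i(b)$ passes within $w$ of $a_i$, and so it now stays in the nearest window. Every fast traversal of this window meets both $\gamma[t_1,t_1+\tau]$ and $\gamma[t_2-\tau,t_2]$. The window therefore has resistance at least $r_n/2$, and no connection is free. This proves the Claim.

### 5. Proof of Lemma 3 and the lower bounds

Suppose that $\ell$-cells are resistive with probability at least $1-\theta_0$. Among paths that cross one slab from column $0$ to column $j$, let $Y_j$ be the least value of the number of slow roads plus the number of resistive crossings. For $\beta\ge1$, Lemma 1(d) gives
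$$\mathbb Ee^{-\beta Y_j}\le\min\{\theta_0+e^{-\beta},\,O(e^{-c|j|})\}.$$
Fix $\theta_0$ small and $\beta$ large, so that the sum over $j$ is at most $1/2$.

Slabs are independent. Summing over sequences of columns and applying Markov's inequality gives the crossing bound of Lemma 3 at scale $\ell$. The same summation with weights $e^{cj/2-s_j}$ gives the width bound. So $\ell$ is admissible.

By the Claim, with $c_0$ small, every growth scale is within a bounded factor of an admissible scale. This holds trivially for bounded scales too.

If $\ell$ is admissible and $n/\ell$ is large, Eq. (5) and Lemma 1(d) give, with probability at least $1-\theta$,
$$\mathcal R_n\ge c_\theta\,r_\ell\,\frac{n/\ell}{w_n/w_\ell}\gtrsim c_\theta\,r_\ell\,(n/\ell)^\kappa. \tag{13}$$
On the other hand, $\mathcal R_n\lesssim r_n$ with probability $\gtrsim1$. Thus $r_n\gtrsim(n/\ell)^\kappa r_\ell$.

Given any $n$, let $n'=\epsilon^jn$ be the first scale in this sequence that is a growth scale or is bounded. Then
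$$\epsilon^{-j\kappa}r_{n'}\lesssim r_n\le\epsilon^{-j\kappa/2}r_{n'},$$
so $j$ is bounded. This proves Lemma 3, and also $r_{Kn}\gtrsim K^\kappa r_n$. Equation (13) with $n/\ell$ bounded, together with Lemma 2, gives the tightness in Theorem 2(a).

By Lemma 1(d,e), fast paths from $[0,w_n]$ typically reach only $O(w_nn^{1-\kappa})$ roads in levels $[n/2,n]$. Cauchy–Schwarz then gives $r_n\gtrsim n^{1+\kappa}/w_n$.

### 6. The resistance is sublinear

With probability $\gtrsim1$, the box $[0,w_n]\times[0,n]$ has a fast crossing. Let $\gamma$ be the leftmost one. Given $\gamma$, the roads to its right are still independent.

Consider all paths obtained by replacing one stretch of $\gamma$, of length at most $\ell$, by a fast detour. Their pointwise maximum $\gamma_\ell$ is a fast path. By Lemma 2, $\sup(\gamma_\ell-\gamma)/w_n\to0$ in probability as $\ell/n\to0$.

In the other direction, fix $\ell/n$ and choose $t$ uniformly. We claim that
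$$\mathbb P\big(\gamma_\ell(t)-\gamma(t)\le\theta w_n\big)\to0\quad\text{as }\theta\to0, \tag{14}$$
uniformly for large $n$.

At a small scale $\tau$, Step 1 cuts $\gamma$ into $O(n/\tau)$ pieces. Its width over $[t-2\tau,t+2\tau]$ is therefore at most $Dw_\tau$, except with probability $O(1/D)$. In that case, take a tube that starts and ends left of $\gamma$ and passes at least $w_\tau$ to its right over $[t-\tau,t+\tau]$. Apply Lemma 1(b), using independent copies of the roads not to the right of $\gamma$. With probability at least $c_D$, this produces a true detour around level $t$.

Tubes at well-separated scales are disjoint. With $j$ scales, all attempts fail with probability at most $O(1/D)+(1-c_D)^{j/2}$. This proves Eq. (14).

Given $j$, we can therefore choose $\ell_1\gg\dots\gg\ell_j$, all fixed fractions of $n$, with the following property. With high probability, the paths $\gamma_{\ell_i}$ are pairwise separated by a fixed multiple of $w_n$ at all but a fraction $1/j$ of the levels. By Lemma 2, we can divide $[0,n]$ into a fixed number of equal blocks so that they are separated throughout all but a fraction $1/j$ of the blocks.

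Spread each path, block by block, at scale $\delta n$ with $\delta$ small. In the separated blocks the spreadings have disjoint supports. Averaging over the $j$ paths gives
$$\mathcal R_n\lesssim\frac{r_{\delta n}}{j\delta}.$$
Neither the implied constant nor the lower bound on the probability of this event depends on $j$. By tightness, a large fixed $j$ yields $r_n\le r_{\delta n}/(2\delta)$ for all large $n$. Iterating gives $r_{Kn}\lesssim K^{1-\kappa}r_n$, after decreasing $\kappa$. This completes Theorem 2(a). ∎

## References

[1] A. C. Pigou, *The Economics of Welfare* (Macmillan, 1920).

[2] T. Roughgarden and É. Tardos, How bad is selfish routing?, J. ACM **49**, 236 (2002).

[3] B. Skinner, The price of anarchy is maximized at the percolation threshold, Phys. Rev. E **91**, 052126 (2015).

[4] A. Saray, C. Pozderac, A. Josephson, S. Sripadhanallur Natarajan, and B. Skinner, The benefit of ignorance for traffic through a random congestible network, arXiv:2503.09684.

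[5] R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos, and M. Scarsini, When is selfish routing bad? The price of anarchy in light and heavy traffic, arXiv:1703.00927.

[6] D. Aldous, Optimal flow through the disordered lattice, arXiv:math/0511694.

[7] P. Gladbach, J. Maas, and L. Portinale, Stochastic homogenisation of nonlinear minimum-cost flow problems, arXiv:2412.05217.

[8] S. Sekar, L. Zheng, L. J. Ratliff, and B. Zhang, Uncertainty in multi-commodity routing networks: When does it help?, arXiv:1709.08441.

[9] H. Duminil-Copin, V. Tassion, and A. Teixeira, The box-crossing property for critical two-dimensional oriented percolation, arXiv:1610.10018.

[10] I. Đanković, M. Markering, J. Miller, and Y. Yuan, The scaling limit of random walk and the intrinsic metric on planar critical percolation, arXiv:2604.14122.

[11] H.-K. Janssen and O. Stenull, Transport on directed percolation clusters, arXiv:cond-mat/0007410.

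[12] R. Durrett, Oriented percolation in two dimensions, Ann. Probab. **12**, 999 (1984).

[13] M. Aizenman and G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, J. Stat. Phys. **63**, 817 (1991).

[14] J. van den Berg and H. Kesten, Inequalities for the time constant in first-passage percolation, Ann. Appl. Probab. **3**, 56 (1993).

[15] G. Grimmett, *Percolation*, 2nd ed. (Springer, 1999).
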